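# How Unique Is Group Preference Matching? A Sharp Local-to-Global Principle for Luce's Choice Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Group preference matching splits labelers into subgroups that each fit a Bradley–Terry model and averages the subgroups' softmax distributions. Xiao et al. (2025) proposed this average as an alignment target and stated that it does not depend on the split. We show that it does: the probability of a single response can move from almost 0 to almost 1. We then determine how much consistency is needed to control this dependence. If each subgroup obeys Luce's choice axiom on menus of at most $K$ responses, the worst-case difference between a response's target probability and its first-place share is exactly $1/\lceil K/2\rceil$, regardless of the number of responses. In particular, a random utility model that is multinomial logit on small menus is entrywise close to multinomial logit on all menus. For unrestricted random utility models, such extrapolation to $n$ responses requires menus of size $\Theta(\sqrt n)$. We also find the exact range of first-place shares compatible with each softmax probability. Finally, we show that the principle fails in total variation, and that it fails for the Thurstone model.

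## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fits a Bradley–Terry (BT) reward to comparisons between responses (Bradley and Terry, 1952; Ouyang et al., 2022). The softmax of this reward is a distribution over responses, and one may ask whether it represents the labelers fairly.

Xiao et al. (2025) formalize this question with axioms. *Preference matching* requires the softmax distribution whenever the pairwise frequencies fit a BT model exactly. *Group preference matching* covers all other complete profiles by partitioning the labelers into BT subgroups and averaging. The partition into individuals gives each response its share of first places. Their Theorem 4.7 states that every other admissible partition gives the same answer.

That statement fails with two labelers and three responses (Example 1), because pairwise frequencies do not determine first places. Labelers often see more than two responses, however. Ouyang et al. (2022) showed them between four and nine. This suggests a quantitative question:

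<p align="center"><i>If one reward explains a group's choices from every K responses, how well must it explain the group's favorites among all responses?</i></p>

General results give little reason for optimism. Rankings of proper subsets do not determine the plurality winner (Halpern et al., 2024). Predicting choices among $n$ responses to small constant error requires menus of size $\Theta(\sqrt n)$ (Chierichetti et al., 2024).

We first show that the dependence on $n$ disappears when the small-menu choices fit a single reward. The worst-case error for a response is exactly $1/\lceil K/2\rceil$, with no further assumption on the distribution of rankings. Group preference matching is therefore approximately unique, with an error of order exactly $1/K$.

Second, we solve the problem for each value $p$ of the softmax probability. The compatible first-place shares fill an interval determined by the geometric distribution, and its width decays as $(1-p)^{K+o(K)}$. The proof has two main steps. The position of a response in a Plackett–Luce ranking has an increasing hazard rate. Among laws with this property and a given mass at zero, the geometric law is the one whose moments determine that mass least precisely.

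Third, we identify two limits of the principle. The errors of different responses can add up to a total variation distance near 1. With Gaussian noise in place of the logit model, even the error of one response can be near 1, for every $K$.

## 2 Preliminaries: Preference Matching and a Partition Paradox

**Profiles and Menus.** Let $y_1,\dots,y_n$ be the responses, with $n\ge2$. A *profile* is a probability distribution over their strict rankings. A finite set of labelers gives a profile with rational weights, and every such profile arises in this way.

For a menu $S\subseteq[n]$ and $i\in S$, let $\mathcal P(i\mid S)$ be the probability that $y_i$ is ranked highest in $S$. The *first-place share* of $y_i$ is $\theta_i=\mathcal P(i\mid[n])$. For a vector $\boldsymbol p$, write $p(S)=\sum_{j\in S}p_j$.

**The Plackett–Luce Model.** Given a positive probability vector $\boldsymbol p$, draw independent exponential variables $T_j$ with rates $p_j$ and rank the responses by increasing $T_j$. This is the Plackett–Luce (PL) profile (Luce, 1959; Plackett, 1975). On every menu it satisfies Luce's formula
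$$\mathcal P(i\mid S)=p_i/p(S).\tag{1}$$

**Definition 2.1 ($K$-Embeddability).** Let $K\ge2$. A profile is *$K$-embeddable* with positive matching distribution $\boldsymbol p$ if (1) holds whenever $|S|\le K$. We also allow limits: $\boldsymbol p$ may be a limit of positive probability vectors whose ratios (1) converge to $\mathcal P(i\mid S)$ for all $|S|\le K$.

The case $K=2$ is BT-embeddability. As in Xiao et al. (2025), allowing limits makes each individual embeddable, with a point mass on that individual's favorite.

If $\boldsymbol p$ is positive, the rewards $r_i=\log p_i$ minimize the cross-entropy of every pair. Standard reward modeling on all pairs therefore returns $\boldsymbol p$ as its softmax.

**Definition 2.2 (Group Preference Matching of Order $K$).** Partition a finite set $\mathcal U$ of labelers into $K$-embeddable subgroups $\mathcal U_g$ with matching distributions $\boldsymbol p^{g}$. We call
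$$\boldsymbol p^*=\sum_g\frac{|\mathcal U_g|}{|\mathcal U|}\,\boldsymbol p^{g}$$
a *group preference matching distribution (GPMD) of order $K$*.

Order 2 is the definition of Xiao et al. (2025). The partition into individuals shows that $\boldsymbol\theta$ is a GPMD of every order.

**Example 1 (Partition Paradox).** Two labelers report $y_1\succ y_2\succ y_3$ and $y_3\succ y_2\succ y_1$. Every pairwise frequency is $1/2$, so together they form a BT-embeddable group with distribution $(1/3,1/3,1/3)$. Separating them gives $(1/2,0,1/2)$.

The same happens with positive weights. Take one group with PL frequencies for $(4,2,1)/7$, and a second group holding the reversed rankings. The second is BT-embeddable with distribution $(1,2,4)/7$. The average is $(5,4,5)/14$, whereas the union has the uniform matching distribution.

The proof of Theorem 4.7 in Xiao et al. (2025) assumes that an embeddable group's matching distribution is the average of its members' distributions. This is the step that fails, and the next section measures its error.

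## 3 Approximate Uniqueness of Group Preference Matching

**Theorem 3.1 (Exact Worst-Case Error).** For every $K\ge2$,
$$\sup\,|p_i^*-\theta_i|=\frac1{\lceil K/2\rceil}.$$
The supremum is over all $n$, all finite sets of labelers, all GPMDs $\boldsymbol p^*$ of order $K$, and all $i$. It is approached with a single subgroup whose matching distribution is positive.

Moreover, every $K$-embeddable profile with positive matching distribution $\boldsymbol p$ satisfies
$$\left|\mathcal P(i\mid S)-\frac{p_i}{p(S)}\right|\le\frac1{\lceil K/2\rceil}\qquad\text{for all menus }S\text{ and all }i\in S.$$

Thus two GPMDs of order $K$ for the same labelers differ by at most $2/\lceil K/2\rceil$ in each coordinate, and they can differ by almost $1/\lceil K/2\rceil$. Pairs give no uniform guarantee. Menus of size three or four give error $1/2$ relative to $\boldsymbol\theta$, and menus of size nine give $1/5$.

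### 3.1 Which First-Place Shares Are Compatible with a Reward?

The *blocks* of a finite set $R\subset\{1,2,\dots\}$ are its maximal runs of consecutive integers. Call $R$ *admissible* if every block not containing 1 has even size, and put
$$a_R(x)=\prod_{r\in R}\frac{x-r}{r}.$$
Then $a_R(0)=(-1)^{|R|}$, and $a_R(x)\ge0$ for all integers $x\ge1$. These polynomials underlie the sharp Bonferroni inequalities (Prékopa, 1988).

For $0<p<1$, define
$$e_k(p)=\inf_{\substack{R\text{ admissible}\\|R|=k}}\ \sum_{x\ge1}a_R(x)\,p(1-p)^x,$$
and
$$U_K(p)=p+\min_{\substack{0\le k<K\\k\text{ even}}}e_k(p),\qquad L_K(p)=\max\Big\{0,\ p-\min_{\substack{0\le k<K\\k\text{ odd}}}e_k(p)\Big\}.$$

**Theorem 3.2 (Exact Range of First-Place Shares).** Every $K$-embeddable profile with positive matching distribution $\boldsymbol p$ satisfies
$$L_K(p_i)\le\theta_i\le U_K(p_i)\qquad\text{for all }i.$$
Conversely, let $p\in(0,1)$ and $\theta\in(L_K(p),U_K(p))$. For all large $n$, some $K$-embeddable profile with positive matching distribution has $p_1=p$ and $\theta_1=\theta$. If $p$ and $\theta$ are rational, finitely many labelers suffice.

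For example, $U_2(p)=1$ and $L_2(p)=\max\{0,2-1/p\}$. Even under a perfect BT fit, a response with negligible softmax probability can be almost everyone's favorite. A response with probability $1/2$ can be almost nobody's favorite.

**Proposition 3.3 (Size of the Range).** Let $c=1-p$, $\kappa=\lceil K/2\rceil$ and $\ell=\lfloor K/2\rfloor$.

1. We have $U_K(p)\le p/(1-c^{\kappa})$, and $U_K(p)\to1/\kappa$ as $p\to0$.
2. If $z=(\ell+1)p-1>0$, then $L_K(p)\ge pz/(z+c^{\ell+1})$.
3. For fixed $p$, both $(U_K(p)-p)^{1/K}$ and $(p-L_K(p))^{1/K}$ tend to $c$ as $K\to\infty$.

### 3.2 Why Does the Number of Responses Not Matter?

Let $D$ be the number of responses ranked above $y_i$, so that $\theta_i=\mathbb P(D=0)$. Choices from menus of size at most $K$ determine the first $K-1$ moments of $D$. In a $K$-embeddable profile, these equal the corresponding PL moments.

The difficulty is that the PL moments depend on all $n$ weights, which may lie on many different scales. Two lemmas remove this dependence.

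**Lemma 3.4 (PL Positions Have Increasing Hazard).** In any PL profile, the hazard
$$h_x=\mathbb P(D=x\mid D\ge x),\qquad 0\le x\le n-1,$$
is nondecreasing in $x$, and $h_0=p_i$.

For a law $\mu$ on the nonnegative integers, let $e_k(\mu)$ be the infimum of $\sum_{x\ge1}a_R(x)\mu(x)$ over admissible sets of size $k$. Thus $e_k(p)$ is its value at the geometric law.

**Lemma 3.5 (The Geometric Law Is Extremal).** Let $\mu$ have support $\{0,\dots,n-1\}$, nondecreasing hazard, and $\mu(0)=p$. Then $e_k(\mu)\le e_k(p)$ for every $k\ge0$.

The geometric law is the limit of the law of $D$ when the remaining weight $1-p$ is divided equally among more and more responses. The comparison in Lemma 3.5 therefore loses nothing.

## 4 Limits of the Local-to-Global Principle

### 4.1 Sets of Responses

Theorem 3.1 controls each response separately. The analogous statement for sets of responses is false.

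**Theorem 4.1 (No Guarantee in Total Variation).** For every $K\ge2$ there is an integer $n_0$ with the following property. For every sufficiently large $n$, some finite set of labelers is $K$-embeddable with a positive matching distribution $\boldsymbol p$, and a set $A$ of $n_0$ responses satisfies
$$\theta(A)=1,\qquad p(A)=\frac{Kn_0}{Kn_0+n-n_0}.$$

Hence, for every fixed $K$, two GPMDs of order $K$ can have total variation distance arbitrarily close to 1.

### 4.2 Other Noise Models

In the *Thurstone model*, responses are ranked by independent Gaussian utilities with unit variance and arbitrary means. It is often used interchangeably with the BT model, but it has no counterpart of Theorem 3.1.

**Theorem 4.2 (No Guarantee for Gaussian Noise).** For every $K\ge2$ and $\varepsilon\in(0,1)$, there are a Thurstone model and a profile that have the same choice probabilities on all menus of size at most $K$, such that $y_1$ has first-place share at most $\varepsilon$ in the model and at least $1-\varepsilon$ in the profile.

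## 5 Related Work

The matching axioms and the partition construction are due to Xiao et al. (2025). Kim et al. (2025) also study first-place shares as an alignment target. They show that pairwise data do not identify these shares, and they work with the bound $\theta_i\le\min_{j\ne i}\mathcal P(i\mid\{i,j\})$.

Halpern et al. (2024) characterize the scoring rules computable from rankings of small subsets. Ouaguenouni et al. (2026) express rank moments through small-menu choices, a connection that we use. They also observe that pairs determine all choices when the whole profile is PL. We assume Luce's formula only on the small menus.

The closest quantitative result is the $\Theta(\sqrt n)$ menu-size threshold of Chierichetti et al. (2024) for arbitrary random utility models. The same threshold appears in approximate inclusion–exclusion (Linial and Nisan, 1990). When the small-menu data are logit, Theorem 3.1 replaces it with an exact threshold independent of $n$: entrywise error at most $\varepsilon<1$ is guaranteed if and only if $K\ge2\lceil1/\varepsilon\rceil-1$. Indyk (2001) proves a dimension-free guarantee for min-wise hashing. His hypothesis is limited independence of the numerical hash values, which is stronger than a condition on their relative order.

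Several of our tools are classical. Polynomials with paired integer roots come from the discrete moment problem (Prékopa, 1988). Peled et al. (2011) and Benjamini et al. (2012) apply moment methods to $k$-wise independent bits, where the reference law is binomial. Chen et al. (2017) study moment problems in which the *unknown* law has increasing hazard. In Lemma 3.5 that property belongs to the reference law, and the unknown law is unrestricted. To our knowledge, Lemmas 3.4 and 3.5 and the theorems above are new.

## 6 Conclusion

Group preference matching depends on how the labelers are partitioned. Consistency on menus of size $K$ keeps each target probability within $1/\lceil K/2\rceil$ of the first-place share, and this constant is optimal.

Our results assume exact choice frequencies on the small menus and do not address sampling error. We also leave open the exact largest coordinate difference between two GPMDs, which lies between $1/\lceil K/2\rceil$ and twice that value.

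**Broader Impacts.** A reward that fits all pairwise frequencies can still misrepresent the labelers' favorites. Checking the fit on larger menus limits this error for individual responses, but not for whole categories of responses.

## A Proofs of Technical Results in Section 3

We prove the two lemmas first, followed by Theorem 3.2, Proposition 3.3 and Theorem 3.1. Throughout, $c=1-p$, and $N$ has the geometric law $\mathbb P(N=x)=pc^x$ for $x\ge0$.

### A.1 Proof of Lemma 3.4

Let $X=\{j:T_j<T_i\}$, so that $D=|X|$. If a set $S\not\ni i$ occupies the first $x$ places, then $y_i$ comes next with probability $p_i/(1-p(S))$. Summing over such sets gives
$$\mathbb P(D\ge x)=\sum_{|S|=x}\mathbb P(X=S)\frac{1-p(S)}{p_i},\qquad\text{so}\qquad\frac1{h_x}=\frac{1-\mathbb E[p(X)\mid D=x]}{p_i}.$$
In particular $h_0=p_i$. It remains to show that $\mathbb E[p(X)\mid D=x]$ is nondecreasing in $x$.

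Put $u_j(t)=e^{p_jt}-1$ for $j\ne i$. The joint density of $(T_i,X)$ at $(t,S)$ is $p_ie^{-t}\prod_{j\in S}u_j(t)$. Given $T_i=t$ and $D=x$, the set $X$ therefore has law proportional to $\prod_{j\in S}u_j$ on sets of size $x$.

Write $\xi_j=\mathbf 1[j\in X]$ and $G(x,t)=\mathbb E[p(X)\mid D=x,T_i=t]$. Let $E_x$ be the elementary symmetric polynomial of degree $x$, taken to be zero outside its natural range. By Newton's inequalities, $(E_x)_x$ is log-concave at positive arguments. The first two steps use standard properties of conditioned Bernoulli variables (Efron, 1965; Joag-Dev and Proschan, 1983), which we verify directly.

**Step 1: $G$ is nondecreasing in $x$.** The conditional odds of $j\in X$ are $u_jE_{x-1}(u_{-j})/E_x(u_{-j})$, where $u_{-j}$ omits $u_j$. By log-concavity, these odds are nondecreasing in $x$.

**Step 2: $G$ is nondecreasing in $t$.** For $j\ne l$, let $E'$ denote evaluation with $u_j$ and $u_l$ omitted. Under the conditional law,
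$$\operatorname{Cov}(\xi_j,\xi_l)=\frac{u_ju_l\,\big(E'_{x-2}E'_x-(E'_{x-1})^2\big)}{E_x(u)^2}\le0.$$
Let $g_j=\partial_t\log u_j=p_j/(1-e^{-p_jt})$, which is a positive increasing function of $p_j$. Since $\sum_j\xi_j$ is constant,
$$\partial_tG=\operatorname{Cov}\Big(\sum_jp_j\xi_j,\sum_jg_j\xi_j\Big)=-\sum_{j<l}\operatorname{Cov}(\xi_j,\xi_l)(p_j-p_l)(g_j-g_l)\ge0.$$

**Step 3: $T_i$ increases stochastically with $D$.** Given $D=x$, the density of $T_i$ is proportional to $e^{-t}E_x(u(t))$. By Step 1,
$$\partial_t\log\frac{E_{x+1}(u(t))}{E_x(u(t))}=\sum_jg_j\big(\mathbb E[\xi_j\mid x+1,t]-\mathbb E[\xi_j\mid x,t]\big)\ge0.$$
The likelihood ratio is therefore monotone, which implies the stochastic order.

Combining the three steps,
$$\mathbb E[G(x+1,T_i)\mid D=x+1]\ \ge\ \mathbb E[G(x,T_i)\mid D=x+1]\ \ge\ \mathbb E[G(x,T_i)\mid D=x].\qquad\blacksquare$$

### A.2 Proof of Lemma 3.5

We deform the geometric law into $\mu$, and show that moving blocks of roots to the left compensates for the deformation.

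Let $R$ be admissible with blocks $\{l_b,\dots,r_b\}$. If $l_b>1$, let $R_b$ be the set obtained by shifting block $b$ one step to the left. The shifted block has even size, so $R_b$ is admissible.

**Step 1: A pointwise inequality.** Let $v\ge0$ be a function on the positive integers with $v(x)/x$ nondecreasing. We claim that there are constants $\gamma_b\ge0$ such that
$$v(x)\big(a_R(x+1)-a_R(x)\big)\ \ge\sum_{b:\,l_b>1}\gamma_b\big(a_{R_b}(x)-a_R(x)\big)\qquad(x=1,2,\dots).\tag{2}$$

Telescoping within blocks and expanding in partial fractions gives
$$\frac{a_R(x+1)}{a_R(x)}=\prod_b\frac{x+1-l_b}{x-r_b}=1+\sum_b\frac{\alpha_b}{x-r_b},\qquad\alpha_b=(r_b+1-l_b)\prod_{b'\ne b}\frac{r_b+1-l_{b'}}{r_b-r_{b'}}.$$
In each factor of the last product, the numerator and denominator have the same sign. Hence $\alpha_b>0$. In terms of the polynomials $A_b(x)=a_R(x)/(x-r_b)$, we obtain the identity
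$$a_R(x+1)-a_R(x)=\sum_b\alpha_bA_b(x).$$

For integers $x\ge1$ we have
$$v(x)A_b(x)\ge\frac{v(r_b)}{r_b}\,xA_b(x).$$
Indeed, equality holds at $x=r_b$, and elsewhere the difference is
$$x\,a_R(x)\,\frac{v(x)/x-v(r_b)/r_b}{x-r_b}\ge0.$$

If $l_b=1$, then $R\setminus\{r_b\}$ is admissible. So $A_b=a_{R\setminus\{r_b\}}/r_b$ is nonnegative on the positive integers, and this term can be dropped. If $l_b>1$, then
$$a_{R_b}(x)-a_R(x)=A_b(x)\left(\frac{r_b(x-l_b+1)}{l_b-1}-(x-r_b)\right)=\frac{r_b-l_b+1}{l_b-1}\,xA_b(x).$$
This proves (2).

**Step 2: The deformation.** Let $h_x$ be the hazards of $\mu$, extended by $h_x=1$ for $x\ge n$. For $\tau\in[p,1]$, let $\mu_\tau$ be the law with hazards $\min(h_x,\tau)$. Then $\mu_p$ is geometric and $\mu_1=\mu$.

Put $F_\tau(x)=\mu_\tau([x,\infty))$. Summation by parts gives
$$\Phi_R(\tau):=\sum_{x\ge1}a_R(x)\mu_\tau(x)=c\,a_R(1)+\sum_{x\ge1}\big(a_R(x+1)-a_R(x)\big)F_\tau(x+1).$$

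Suppose $\tau$ is not one of the $h_x$, and let $s=\min\{x:h_x>\tau\}$, so that $s\ge1$. For $x<s$, the value $F_\tau(x+1)$ is locally constant in $\tau$. For $x\ge s$, monotonicity of the hazards gives $F_\tau(x+1)=F_\tau(s)(1-\tau)^{x+1-s}$. Hence
$$-\partial_\tau F_\tau(x+1)=v(x)\mu_\tau(x),\qquad v(x)=\frac{(x+1-s)_+}{\tau}.$$
Since $s\ge1$, the ratio $v(x)/x$ is nondecreasing.

The bound $\mu_\tau(x)\le c^x$ justifies termwise differentiation and shows that $\Phi_R$ is Lipschitz on $[p,1]$. Summing (2) against $\mu_\tau$ yields
$$\Phi_R'(\tau)\le-\sum_{b:\,l_b>1}\gamma_b\big(\Phi_{R_b}(\tau)-\Phi_R(\tau)\big).\tag{3}$$

**Step 3: Minimizing over $R$.** Fix $M\ge k$. Let $V(\tau)$ be the minimum of $\Phi_R(\tau)$ over admissible $R\subseteq\{1,\dots,M\}$ of size $k$. This finite family is closed under $R\mapsto R_b$.

The function $V$ is Lipschitz. At almost every $\tau$, its derivative equals $\Phi_R'(\tau)$ for a minimizing $R$, and this is nonpositive by (3). Therefore $V(1)\le V(p)$. Letting $M\to\infty$ proves the lemma. $\blacksquare$

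### A.3 Proof of Theorem 3.2

**The bounds.** Let $\widetilde D$ and $D$ count the responses above $y_i$ in the given profile and in the PL profile with weights $\boldsymbol p$, respectively. Counting sets of responses ranked below $y_i$ gives
$$\mathbb E\binom{n-1-\widetilde D}{l}=\sum_{S\not\ni i,\ |S|=l}\mathcal P(i\mid S\cup\{i\}).\tag{4}$$
For $l<K$, the right side is the same in both profiles. The polynomials $\binom{n-1-x}{l}$ with $l<K$ form a basis of the polynomials of degree less than $K$. Hence $\mathbb Ef(\widetilde D)=\mathbb Ef(D)$ for every such polynomial $f$.

Let $\mu$ be the law of $D$, and take $f=a_R$ with $R$ admissible of size $k<K$. Discarding the nonnegative contribution of $\widetilde D\ge1$ and minimizing over $R$, we obtain
$$(-1)^k(\theta_i-p_i)\le e_k(\mu).\tag{5}$$
Lemmas 3.4 and 3.5 give $e_k(\mu)\le e_k(p_i)$. Together with $\theta_i\ge0$, this proves both bounds.

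**A cone of polynomials.** Let $\mathcal C$ be the cone of polynomials of degree less than $K$ that are nonnegative on the positive integers. It is closed and contains no line, so it is generated by its extreme rays.

Let $f$ span an extreme ray, and let $R$ be its set of positive integer zeros. Write $f(x)=g(x)\prod_{r\in R}(x-r)$. If $g$ were nonconstant, $|g|$ would be bounded away from zero on the positive integers outside $R$. For small $\eta>0$, the polynomials $(g\pm\eta)\prod_{r\in R}(x-r)$ would then lie in $\mathcal C$, contradicting extremality.

Thus $f$ is a positive multiple of $\prod_{r\in R}(x-r)$. Its signs on the two sides of each block not containing 1 show that $R$ is admissible. So $\mathcal C$ is generated by the $a_R$ with $R$ admissible and $|R|<K$.

Define $\Lambda(f)=\mathbb Ef(N)-\theta f(0)$. For admissible $R$ of size $k<K$,
$$\Lambda(a_R)\ge(-1)^k(p-\theta)+e_k(p).$$
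Consequently,
$$\theta f(0)\le\mathbb Ef(N)\qquad\text{for all }f\in\mathcal C\text{ and }\theta\in[L_K(p),U_K(p)].\tag{6}$$
If $\theta$ lies in the open interval, the inequality is strict for every nonzero $f\in\mathcal C$.

**The converse.** Fix $\theta$ in the open interval. By strictness, $\Lambda$ lies in the interior of the dual cone $\mathcal C^*$. This dual cone is the closure of the convex cone generated by the evaluations $f\mapsto f(x)$ for $x=1,2,\dots$.

A convex set in finite dimensions has the same interior as its closure. Hence the vertices of a small simplex around $\Lambda$ are finite nonnegative combinations of evaluations. So there is an $M$ such that every functional near $\Lambda$ is a nonnegative combination of evaluations at $1,\dots,M$.

Take the PL profile with $p_1=p$ and $p_j=c/(n-1)$ for $j>1$, and let $D_n$ count the responses above $y_1$. By dominated convergence,
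$$\mathbb E\binom{D_n}{l}=\binom{n-1}{l}\mathbb E\big(1-e^{-cT_1/(n-1)}\big)^l\longrightarrow\frac{\mathbb E(cT_1)^l}{l!}=\Big(\frac cp\Big)^l=\mathbb E\binom Nl.$$
For all large $n>M$, there are therefore $\nu_1,\dots,\nu_M\ge0$ such that, with $\nu_0=\theta$,
$$\sum_{x=0}^M\nu_xf(x)=\mathbb Ef(D_n)\qquad(\deg f<K).$$
Taking $f=1$ shows that $\nu$ is a probability distribution. If $p$ and $\theta$ are rational, this is a feasible rational linear system, so $\nu$ can be chosen rational.

Order $y_2,\dots,y_n$ uniformly at random. Independently draw $\widetilde D\sim\nu$ and insert $y_1$ after the first $\widetilde D$ responses. In a menu with $l<K$ other responses, $y_1$ wins with probability
$$\mathbb E\binom{n-1-\widetilde D}{l}\Big/\binom{n-1}{l}.$$
This equals its PL probability, which is given by the same formula with $D_n$. Symmetry among $y_2,\dots,y_n$ determines all remaining choice probabilities on menus of size at most $K$, in both profiles. The new profile is thus $K$-embeddable, with $p_1=p$ and $\theta_1=\theta$. $\blacksquare$

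### A.4 Proof of Proposition 3.3

We use the Meixner polynomials
$$M_j(x)=\sum_{l=0}^j\binom jl\binom xl\Big(-\frac pc\Big)^l,\qquad\sum_{j\ge0}M_j(x)w^j=\frac{(1-w/c)^x}{(1-w)^{x+1}}.$$
They satisfy $M_j(0)=1$ and $M_j(1)=1-jp/c$. At $x=N$, the product of the generating functions at small $w$ and $w'$ has expectation $1/(1-ww'/c)$. Hence $\mathbb E[M_j(N)M_l(N)]=c^{-j}\mathbf 1[j=l]$.

It follows that $Q_d=\sum_{j<d}c^jM_j$ satisfies
$$\mathbb E[Q_d(N)f(N)]=f(0)\quad(\deg f<d),\qquad Q_d(0)=\frac{1-c^d}{p},\qquad Q_d(1)=dc^{d-1}.$$

**Part 1.** Apply (6) to $Q_\kappa^2$, whose degree is $2\kappa-2<K$. This gives $U_K(p)Q_\kappa(0)^2\le Q_\kappa(0)$, which is the stated bound. In particular, $\limsup_{p\to0}U_K(p)\le1/\kappa$.

For the reverse inequality, choose an admissible $R$ of even size at most $2\kappa-2$ with $\mathbb Ea_R(N)\le U_K(p)+p\le2$. Set $f_p(t)=a_R(t/p)$. Then $f_p(0)=1$, and $f_p\ge0$ on $\{0,p,2p,\dots\}$.

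As $p\to0$, the variable $pN$ converges to a standard exponential in law and in all moments. On the polynomials of degree at most $2\kappa-2$, the norms $\mathbb E|f(pN)|$ therefore converge to $\int_0^\infty|f|e^{-t}dt$, uniformly on bounded sets. So the $f_p$ stay bounded.

Along any sequence $p\to0$, a subsequence of the $f_p$ converges to a polynomial $f$ with $f\ge0$ on $[0,\infty)$ and $f(0)=1$. By the classical representation of polynomials nonnegative on a half-line,
$$f=\sum_jg_j^2+t\sum_j\tilde g_j^2,\qquad\deg g_j<\kappa.$$
The Laguerre polynomials are orthonormal for $e^{-t}dt$ and equal 1 at zero. Cauchy–Schwarz thus gives $g_j(0)^2\le\kappa\int_0^\infty g_j^2e^{-t}dt$. Summing over $j$ gives $\int_0^\infty fe^{-t}dt\ge1/\kappa$, and so $\liminf_{p\to0}U_K(p)\ge1/\kappa$.

**Part 2.** Since $M_\ell(1)=-z/c$, the polynomial $Q_\ell+(\ell c^\ell/z)M_\ell$ vanishes at 1. Write it as $(1-x)f(x)$, with $\deg f<\ell$. Orthogonality gives $\mathbb E[(1-N)f(N)^2]=f(0)$, and
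$$f(0)=\frac{1-c^\ell}{p}+\frac{\ell c^\ell}{z}=\frac{z+c^{\ell+1}}{pz}.$$
Applying (6) to $(x-1)f(x)^2\in\mathcal C$ with $\theta=L_K(p)$ yields $L_K(p)\ge1/f(0)$.

**Part 3: Lower bound.** Expand
$$\Big(\frac{c-w}{1-cw}\Big)^{k+1}=\sum_{x\ge0}b_xw^x.$$
This function has modulus 1 on the unit circle, so $|b_x|\le1$. It has a zero of order $k+1$ at $w=c$, so $\sum_xb_xc^xa_R(x)=0$ whenever $|R|=k$. Since $b_0=c^{k+1}$, we obtain
$$e_k(p)\ge p\,c^{k+1}.\tag{7}$$

**Part 3: Upper bound.** For a set $J$ of $d$ positive integers, let $R=\bigcup_{j\in J}\{2j-1,2j\}$, which is admissible. Let $x\ge1$ and $u=\lceil x/2\rceil$. If $u\in J$, then $a_R(x)=0$. Otherwise,
$$a_R(x)=\prod_{j\in J}\Big(1-\frac uj\Big)^2\Big(1\pm\frac1{2(u-j)}\Big)\frac{2j}{2j-1},$$
where the sign depends only on the parity of $x$. The middle factor exceeds 1 only for $j$ on one side of $u$. The last two factors therefore contribute at most $\prod_{l=1}^d\frac{2l+1}{2l}\cdot\frac{2l}{2l-1}=2d+1$.

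Put $q=c^2$. Since $\mathbb P(\lceil N/2\rceil=u)=(1-q)q^u/c$ for $u\ge1$,
$$e_{2d}(p)\le\frac{(2d+1)(1-q)}{c}\,\inf_JH(J),\qquad H(J)=\sum_{u\ge1}q^u\prod_{j\in J}\Big(1-\frac uj\Big)^2.$$

We bound the infimum by an average. Give each set $B$ of $d+1$ nonnegative integers the weight
$$W(B)=\prod_{x\in B}q^x\prod_{\substack{x,x'\in B\\x<x'}}(x'-x)^2,$$
and let $Z<\infty$ be the total weight. By translation, the sets avoiding zero have total weight $q^{d+1}Z$. Therefore
$$\sum_JW(J\cup\{0\})=(1-q^{d+1})Z,\qquad\sum_JW(J\cup\{0\})H(J)=(d+1)q^{d+1}Z.$$
So $\inf_JH(J)\le(d+1)q^{d+1}/(1-q^{d+1})$, and hence
$$e_{2d}(p)\le(2d+1)(d+1)\,c^{2d+1}.\tag{8}$$

For odd degrees, let $R$ be admissible of size $2d$. All its blocks are even, so $R'=\{1\}\cup(R+1)$ is admissible. Moreover, $a_{R'}(x+1)\le x\,a_R(x)$ for integers $x\ge0$. For any $c'\in(c,1)$, the ratio $xc^x/(c')^x$ is bounded. Hence
$$e_{2d+1}(p)\le C\,e_{2d}(1-c'),$$
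with $C$ independent of $d$. Combining this with (7) and (8), and letting $c'\downarrow c$, proves Part 3. $\blacksquare$

### A.5 Proof of Theorem 3.1

**Positive matching distributions.** By Proposition 3.3,
$$U_K(p)-p\le\frac{c^\kappa}{1+c+\dots+c^{\kappa-1}}\le\frac1\kappa.$$
If $p\le1/(\ell+1)$, then $p-L_K(p)\le1/(\ell+1)$ trivially. Otherwise $z>0$, and
$$p-L_K(p)\le\frac{p\,c^{\ell+1}}{z+c^{\ell+1}}\le\frac p{z+1}=\frac1{\ell+1}.$$
Since $\ell+1\ge\kappa$, Theorem 3.2 gives $|\theta_i-p_i|\le1/\kappa$. Restricting the profile to a menu preserves $K$-embeddability, so this also proves the assertion for all menus.

**Limiting matching distributions.** Let $\boldsymbol p^{(t)}\to\boldsymbol p$ as in Definition 2.1, and let $\mu^{(t)}$ be the PL law of $D$ under $\boldsymbol p^{(t)}$. Pass to a subsequence along which $\mu^{(t)}\to\mu$. Then $\mu(0)=p_i$. By (4), $\mu$ has the same moments of order less than $K$ as $\widetilde D$, so (5) holds.

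On $\{1,\dots,n-1\}$ we have $0\le a_R\le n^k$, uniformly over admissible $R$ of size $k$. Hence $e_k(\mu^{(t)})\to e_k(\mu)$. Lemmas 3.4 and 3.5 now give
$$L_K(p_i^{(t)})-o(1)\le\theta_i\le U_K(p_i^{(t)})+o(1).$$
Thus $|\theta_i-p_i|\le1/\kappa$ in this case too.

**Partitions and sharpness.** The first-place shares of the whole group are the weighted average of those of its subgroups. The bound therefore passes to every GPMD of order $K$.

For sharpness, let $p\to0$ through rational values. Apply the converse in Theorem 3.2 with rational $\theta$ just below $U_K(p)$, and treat all labelers as one subgroup. By Proposition 3.3, $\theta-p$ approaches $1/\kappa$. $\blacksquare$

## B Proofs of Technical Results in Section 4

### B.1 Proof of Theorem 4.1

We use responses of two types: type $A$ has weight $K$, and type $B$ has weight 1.

**A continuous model.** Let $F$ be an increasing homeomorphism of $[0,1]$. Draw $a$ independent uniform utilities of type $A$ and $b$ independent utilities of type $B$ with distribution function $F$. The largest has type $A$ with probability
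$$I_{ab}(F)=\int_0^1ax^{a-1}F(x)^b\,dx.$$
Let $I(F)$ be the vector of these numbers for $a,b\ge1$ with $a+b\le K$. For $F_0(x)=x^{1/K}$, we have $I_{ab}(F_0)=Ka/(Ka+b)$. This is the value required by (1).

We claim that $I(F_0)$ is an interior point of the convex hull of all the $I(F)$. Otherwise, some nonzero linear functional $\sum\lambda_{ab}I_{ab}$ is maximized at $F_0$. For $\varphi\in C_c^\infty(0,1)$ and small $|\eta|$, the function $F_0+\eta\varphi$ is still an increasing homeomorphism. Differentiating at $\eta=0$, and using that $\varphi$ is arbitrary, gives
$$\sum_{a,b}\lambda_{ab}\,ab\,x^{a-1+(b-1)/K}=0\qquad(0<x<1).$$
The exponents are distinct because $0\le b-1<K$. So $\lambda=0$, a contradiction.

Consequently, $I(F_0)$ is interior to the convex hull of finitely many vectors $I(F_1),\dots,I(F_s)$.

**Discretization.** Take $n_A$ responses of type $A$ and $n_B$ of type $B$. For each $F_t$, construct a profile by assigning the following utilities uniformly at random within each type, with ties broken in favor of $A$:

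- Type $A$ receives the values $j/n_A$ for $1\le j\le n_A$.
- Type $B$ receives the values $F_t^{-1}((j-1)/n_B)$ for $1\le j\le n_B$.

Every ranking in this profile starts with a response of type $A$. As $\min(n_A,n_B)\to\infty$, the vector of probabilities that type $A$ wins an $(a,b)$ menu converges to $I(F_t)$.

So there is an $n_0$ such that, whenever $n_A,n_B\ge n_0$, some mixture of these $s$ profiles has vector exactly $I(F_0)$. The discretized vectors and $I(F_0)$ are rational, so the mixture weights can be chosen rational. By symmetry within types, the mixture satisfies (1) on all menus of size at most $K$. Taking $n_A=n_0$ and $n_B=n-n_0$ completes the proof. $\blacksquare$

### B.2 Proof of Theorem 4.2

Let $Z_1,Z_2,\dots$ be independent standard Gaussians. Give $y_1$ the utility $\lambda+Z_1$, and give each other $y_j$ the utility $Z_j$. Put $V=\mathbb P(Z_2>\lambda+Z_1\mid Z_1)$. Then $y_1$ beats $l$ given responses with probability $\mathbb E(1-V)^l$.

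The moment $m_k=\mathbb EV^k$ is the probability that $Z_j-Z_1>\lambda$ for $k$ specified indices $j$. The minimum of $\|\zeta\|^2/2$ subject to $k$ constraints $\zeta_j-\zeta_1\ge1$ is $\rho(k)=k/(2k+2)$. The standard Gaussian large deviation estimate therefore gives
$$m_k=\exp\big(-\lambda^2(\rho(k)+o(1))\big)\qquad(\lambda\to\infty).$$

We use the solution of the truncated Hausdorff moment problem (Karlin and Studden, 1966). Numbers $s_0,\dots,s_{2d}$ are the moments of a positive measure on $[0,1]$ if both matrices
$$(s_{i+j})_{0\le i,j\le d}\qquad\text{and}\qquad(s_{i+j+1}-s_{i+j+2})_{0\le i,j<d}$$
are positive semidefinite.

Take $d=K$, $s_0=\varepsilon$ and $s_k=m_k$ for $k\ge1$. The function $\rho$ is strictly increasing and $\rho(0)=0$. So for large $\lambda$ the entries of the two matrices are positive, with exponential rates $\rho(i+j)$ and $\rho(i+j+1)$, respectively.

Rescale each matrix symmetrically to have unit diagonal. Since $\rho$ is strictly concave, all off-diagonal entries tend to zero. Both matrices are thus positive definite for large $\lambda$.

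Fix such a $\lambda$, and add an atom of mass $1-\varepsilon$ at zero to the resulting measure. This gives a random variable $\widetilde V\in[0,1]$ with
$$\mathbb P(\widetilde V=0)\ge1-\varepsilon,\qquad\mathbb E\widetilde V^k=\mathbb EV^k\quad(0\le k<K).$$

Define a profile by placing $y_1$ at $\widetilde V$, placing the other responses independently and uniformly in $[0,1]$, and ranking from left to right. For $l<K$, the response $y_1$ beats $l$ given responses with probability $\mathbb E(1-\widetilde V)^l=\mathbb E(1-V)^l$. By symmetry, all choices from menus of size at most $K$ agree with the Thurstone model.

In this profile, $\theta_1\ge1-\varepsilon$ for every $n$. In the Thurstone model, the first-place share of $y_1$ is $\mathbb E(1-V)^{n-1}$. This tends to zero as $n\to\infty$, because $V>0$ almost surely. $\blacksquare$
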